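# Blind Batches: Sharp Limits of Stateless Mini-Batch Regularizers for Spectral and Worst-Class Error Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

FragileFlow bounds worst-class risk by the spectral norm of a $K\times K$ error-flow matrix, but it trains on the norm of a mini-batch estimate. We determine how far this training step can be improved. We assume balanced classes and allow any *stateless* regularizer that sees only the labels and logits of $B$ fresh examples. At every batch size, the expected FragileFlow penalty can prefer a model whose risk is almost $K$ times that of a competitor. The best achievable factor is $\Theta(K^{1/B})$. Approaching it weakens the training signal, and we find the rate of this loss. With uniform batches of size $K^b$, $0<b<1$, the best $[0,1]$-valued regularizer separates risk $1/2$ from risk $K^{-a}/2$ by $\Theta((B/K)^{\lceil1/a\rceil})$, for fixed $a\in(0,1)$ with $1/a\notin\mathbb N$. If the regularizer may choose which classes to sample, a factor-two difference in worst-class risk produces a signal of order $B/K$, up to a logarithm. For the spectral risk, the best such signal remains $K^{-\Theta(\log K)}$.

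## 1 Introduction

A classifier can be accurate on average and still fail on an entire class. One response is to penalize the spectral norm of a confusion matrix, since this norm controls the error of the weakest class [1–4]. FragileFlow [5] applies the idea to a margin-aware matrix of off-class probabilities and proves a PAC-Bayes bound for it. That bound involves the matrix of the whole sample. The training algorithm instead builds a new matrix from each mini-batch and penalizes its norm.

This substitution leaves two questions open. First, an average of batch norms need not rank models as the population norm does. Could another function of the batch do better, and by how much? Second, a regularizer that ranks models correctly may do so by a very small margin. How strong can its signal be?

We answer both questions by optimizing over all stateless, output-based regularizers. Our upper bounds look for short walks formed by the errors in a batch. Our lower bounds construct two explicit models that have very different risks but produce almost the same batches once the option names are shuffled. The contributions are as follows.

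- **The optimal ranking guarantee.** The best approximation factor at batch size $B$ lies between $K^{1/B}/300$ and $K^{1/B}$, for both the spectral and the worst-class risk. The factor of the FragileFlow penalty is at least $K$ for every $B$.
- **The optimal signal.** For uniform batches and polynomial approximation factors, we determine the best signal up to constants, away from the transition points. Each improvement from $K^{1/(q-1)}$ to $K^{1/q}$ costs another factor $B/K$.
- **A separation between the two risks.** For $B=K^b$ with $0<b<1$, class-aware sampling gives a polynomially large signal for the worst-class risk at a constant factor. It cannot do so for the spectral risk, even when it is adaptive.

## 2 Methodology

### 2.1 Error Flow and Batch Regularizers

We fix $K\ge2$ equally likely classes, a perturbation rule, a buffer $\gamma\ge0$ and a gate temperature $\kappa>0$. The risks below are those of [5].

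**Definition 2.1 (Models and risks).** A *model* is a family $\nu=(\nu_j)_{j\in[K]}$, where $\nu_j$ is the law of the logit vector $s\in\mathbb R^K$ on a perturbed example of class $j$. The *flow vector* $f(s,j)$ has $j$-th entry zero, and for $i\ne j$,
$$
f(s,j)_i=\operatorname{sigmoid}\Big(\frac{\gamma-s_j+\max_{k\ne j}s_k}{\kappa}\Big)\operatorname{softmax}(s)_i .
$$
The error-flow matrix $M$ has columns $M_j=\mathbb E_{s\sim\nu_j}f(s,j)$. The worst-class and spectral risks are
$$
\mathrm{VWR}(\nu)=\|M\|_1,\qquad \mathrm{VSR}(\nu)=\|M\|_2,
$$
where $\|\cdot\|_1$ is the largest column sum. We write $R$ for either risk.

Any two models can be realized on one data distribution. It suffices to let the input contain both logit vectors and let each model read its own.

**Definition 2.2 (Batch regularizer).** A *class-aware regularizer* is a randomized procedure that makes at most $B$ queries. Each query names a class $j$, possibly depending on earlier answers, and receives an independent draw from $\nu_j$. The procedure then outputs a real number, whose mean $\Phi(\nu)$ is assumed finite.

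The regularizer is *uniform* if the queried classes are independent and uniform on $[K]$. It is *label-invariant* if relabelling the options of a model does not change the law of its output.

These regularizers are stateless, since nothing passes from one batch to the next. We impose no continuity or computational restriction.

### 2.2 The Best Possible Ranking

Stochastic training targets the mean $\Phi$. We first ask whether $\Phi$ orders models approximately as $R$ does.

**Definition 2.3 (Distortion).** The *distortion* of a regularizer for $R$ is the least $\alpha\in[1,\infty]$ such that $\Phi(\nu)\le\Phi(\nu')$ implies $R(\nu)\le\alpha R(\nu')$.

Thus a minimizer of $\Phi$ over any set of models has risk within a factor $\alpha$ of the best in that set.

**Theorem 2.4 (Optimal distortion).** *For either risk and every $B\ge1$, some uniform regularizer has distortion at most $K^{1/B}$. Every class-aware regularizer has distortion at least $K^{1/B}/300$.*

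Constant distortion therefore requires batches of order $\log K$, and such batches suffice. The proof is in Appendices A.1 and A.2.

### 2.3 Signal Strength with Uniform Batches

The regularizer behind Theorem 2.4 vanishes on most batches. To see whether this is avoidable, we measure signal strength in two ways.

**Definition 2.5 (Gap and batch count).** Fix $R$ and $\alpha\ge1$. A model is *failing* if $R\ge1/2$, and *safe* if $R\le1/(2\alpha)$. For a given type of sampling, the *optimal gap* is
$$
\eta^*=\sup\Big(\inf_{\nu\text{ failing}}\Phi(\nu)-\sup_{\nu'\text{ safe}}\Phi(\nu')\Big),
$$
where the outer supremum is over $[0,1]$-valued regularizers.

The *batch count* $T^*$ is the least $T$ for which some label-invariant real-valued regularizer, together with some decision rule applied to $T$ independent outputs, distinguishes failing from safe models with success probability at least $2/3$.

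The first quantity needs no symmetry, and the second needs no boundedness. The following two objects control both.

**Definition 2.6 (Twins and detectors).** A failing model and a safe model are *$\tau$-twins* if the following holds for every regularizer of the given sampling type. When the options are relabelled uniformly at random, the two output laws are within total variation distance $\tau$.

A *$p$-detector* is a label-invariant $\{0,1\}$-valued regularizer with $\Phi\ge p$ on failing models and $\Phi\le p/2$ on safe models.

Twins give $\eta^*\le\tau$, by averaging over relabellings. They also give $T^*\ge1/(3\tau)$, because $T$ independent outputs are within distance $T\tau$. A detector gives $\eta^*\ge p/2$. Thresholding the sum of its outputs at $3pT/4$ gives $T^*=O(1/p)$, by Chebyshev's inequality.

**Theorem 2.7 (Uniform batches).** *For either risk, uniform sampling and an integer $q$:*

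*(a) If $1\le q\le B\le K$ and $\alpha\ge\frac32(2K)^{1/q}$, there is a $p$-detector with $p\ge\big(B/(6qK)\big)^q$.*

*(b) If $q\ge2$ and $1\le\alpha\le K^{1/(q-1)}/300$, there are $\tau$-twins with $\tau=(4B/K)^q$.*

Informally, beating the factor $K^{1/(q-1)}$ requires $q$ related errors to appear in one batch. The proof is in Appendices A.1 and A.2.

### 2.4 From Uniform to Class-aware Batches

For the worst-class risk, a sampler can produce related errors by querying one class repeatedly. The spectral risk also depends on which classes flow into the same option. A sampler cannot request those classes, because it does not know which they are.

**Theorem 2.8 (Class-aware batches).** *For class-aware sampling:*

*(a) Let $q\ge2$ be an integer, $1\le\alpha\le K^{1/(2q-2)}/21$ and $B\ge\alpha q^2\ln K$. Then $\mathrm{VSR}$ has $\tau$-twins with $\tau=(C\alpha\sqrt q\,B/K)^q$, where $C$ is an absolute constant.*

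*(b) Fix $a,b$ with $0<a<b<1-3a$ and $1/(2a)\notin\mathbb N$. Let $\alpha=K^a$ and $B=\lfloor K^b\rfloor$. For large $K$, $\mathrm{VSR}$ has a $p$-detector with $p=\Omega\big((\alpha B/K)^{\lceil1/(2a)\rceil}\big)$.*

*(c) Fix $b\in(0,1)$ and let $B=\lfloor K^b\rfloor$. Then $\mathrm{VWR}$ has $(B/K)$-twins. For large $K$, it has a $p$-detector with $p=\Omega(B/(K\log K))$ if $\alpha\ge2$, and with $p=\Omega(B/K)$ if $\alpha=K^a$ for a fixed $a>0$.*

The proof is in Appendices A.3 and A.4. Combining the last two theorems gives the following rates (Appendix A.5).

**Corollary 2.9 (Optimal signal).** *Fix $a,b\in(0,1)$, let $B=\lfloor K^b\rfloor$, and let $K\to\infty$. Both $\eta^*$ and $1/T^*$ obey the estimates below, with constants depending on the fixed parameters.*

| Sampling and risk | $\alpha=K^a$ | Fixed $\alpha\ge2$ |
|---|---|---|
| Uniform, either risk | $\Theta\big((B/K)^{\lceil1/a\rceil}\big)$, if $1/a\notin\mathbb N$ | $K^{-\Theta(\log K)}$ |
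| Class-aware, VSR | $\Theta\big((\alpha B/K)^{\lceil1/(2a)\rceil}\big)$, if $1/(2a)\notin\mathbb N$ and $a<b<1-3a$ | $K^{-\Theta(\log K)}$ |
| Class-aware, VWR | $\Theta(B/K)$ | between $\Omega(B/(K\log K))$ and $O(B/K)$ |

The spectral risk enters [5] as an upper bound on the worst-class risk. The last two rows show that, for stateless class-aware batches, it is the harder of the two targets.

## 3 Worked Examples

### 3.1 The FragileFlow penalty

The penalty $\mathcal R_{\rm spec}$ of [5] averages the flow vectors within each class of a batch, leaves absent columns at zero, and takes the spectral norm. We evaluate it on uniform batches.

**Proposition 3.1.** *For every $B$ and either risk, $\mathcal R_{\rm spec}$ has distortion at least $K$. If $B<K/4$, its mean is strictly smaller on some model that always misclassifies one class than on some model whose error rate is $2/K$ in every class.*

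The proof is in Appendix A.6. The mean off-class flow of a single example already has distortion at most $K$, by the case $B=1$ of Appendix A.1. In the worst case, taking a batch spectral norm therefore gains nothing over averaging.

### 3.2 Stateless and pooled statistics

Let $B=\lfloor\sqrt K\rfloor$ and $\alpha=K^{0.06}$. Uniform sampling needs $\Theta(K^{8.5})$ regularizer values for either risk. Class-aware sampling needs $\Theta(K^{3.96})$ for the spectral risk and $\Theta(K^{0.5})$ for the worst-class risk.

The large exponents come from reducing each batch to one number. If $N$ uniform examples are pooled into $\widehat M=(K/N)\sum_r f(s_r,j_r)e_{j_r}^\top$, then $\mathbb E\|\widehat M-M\|_F^2\le K^2/N$. Hence $O(K^2)$ pooled examples settle the spectral question even at $\alpha=2$, where stateless regularizers need $K^{\Theta(\log K)}$ batches.

## 4 Related Work

### 4.1 Spectral and Worst-Class Training

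Morvant, Koço and Ralaivola [1] gave PAC-Bayes bounds for the confusion-matrix norm. Later work used this norm as a training target [2–4]. The closest work is FragileFlow [5], from which we take the flow matrix, both risks and the batch penalty. Our results concern its training objective and leave its generalization theorem intact.

Levy et al. [6] bound the bias of mini-batch plug-in objectives for CVaR and $\chi^2$ robust optimization. We treat different risks, and our lower bounds cover every function of the batch. The group-robust algorithm of Sagawa et al. [7] keeps group weights between steps, so it lies outside our model.

### 4.2 Polynomials and Moment Matching

Casalaina-Martin et al. [8] study losses of several observations and derive algebraic obstructions to exact elicitation. Barvinok [9] studies approximation of norms by roots of polynomials. Distortion differs from both, since it asks only for an approximate ordering. Our walk statistics are related to the cycle estimators of Kong and Valiant [10].

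The lower bounds use symmetrization [11] and moment matching, as developed for property testing and estimation [12–14]. The integer construction in Appendix A.3 is in the spirit of [12]. Divided differences of symmetric functions appear in [15], and comparison of laws in a convolution algebra goes back to Le Cam [16]. Property testing usually asks when a constant advantage becomes possible. We need the order of the advantage far below that sample size.

## 5 Conclusion

The factor $K$ of the mini-batch spectral penalty can be reduced to $K^{1/B}$, and no stateless output-based regularizer improves on this by more than a constant. When $B=K^b$ with $0<b<1$, constant-factor control of the spectral risk comes with a superpolynomially small signal. Two ways around this limit remain: carry statistics across batches, or target the worst-class risk directly with class-aware batches.

## A Proofs and Additional Details for Sections 2 and 3

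We use two standard Chernoff bounds. For a binomial variable $X$ with mean $\mu$,
$$
\Pr(X\ge L)\le2^{-L}\quad\text{if }L\ge6\mu,\qquad \Pr(X\le\mu/2)\le e^{-\mu/8}.\tag{1}
$$

**Tokens.** Given a query result $(s,j)$, draw a *token* equal to $e_i$ with probability $f(s,j)_i$, and equal to $0$ otherwise. A class-$j$ token then equals $e_i$ with probability $M_{ij}$.

**Hard models.** Let $H$ be a nonnegative matrix with zero diagonal and column sums at most one. On class $j$, its *hard model* outputs the logits $\omega e_i$ with probability $H_{ij}$, and $\omega e_j$ otherwise.

As $\omega\to\infty$, the corresponding flow vectors tend to $e_i$ and $0$. Thus $M\to H$ uniformly in $H$. Given $\alpha$, fix $\omega$ so that both norms of $M-H$ are at most $1/(4\alpha)$. In the relevant norm, $\|H\|=1$ then gives a failing model, and $\|H\|\le1/(4\alpha)$ gives a safe one.

We put $K'=\lfloor K/2\rfloor\ge K/3$. Options $1,\dots,K'$ are *sources*, and options $K'+1,\dots,2K'$ are *targets*.

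### A.1 Walk regularizers

**Lemma A.1.** *Let $\xi$ be a bounded random $K\times K$ matrix with nonnegative integer entries. Suppose that, for some $D>0$,*
$$
\|\mathbb E[\xi_{xy}\,\xi]\|_2\le D\,\mathbb E\xi_{xy}\qquad\text{for all }x,y.
$$
*Let $X_1,\dots,X_q$ be independent, each a sum of $h$ independent copies of $\xi$. Put $\lambda=h\|\mathbb E\xi\|_2$, and let $W=X_1X_2^\top X_3\cdots$ be the alternating product of all $q$ matrices. Then*
$$
\lambda^q\le\mathbb E\,\mathbf 1^\top W\mathbf 1\le K\lambda^q,\qquad
\Big(\frac{\lambda}{\lambda+D}\Big)^q\le\Pr(W\ne0)\le K\lambda^q .
$$

*Proof.* **Step 1: First moment.** By Perron–Frobenius, $\mathbb EX_1$ has nonnegative unit left and right singular vectors $u,v$ for the singular value $\lambda$. Let $w=v$ for odd $q$ and $w=u$ for even $q$. By independence, $Z=u^\top Ww$ has mean $\lambda^q$.

We have $0\le Z\le\mathbf 1^\top W\mathbf 1$ and $\|\mathbb EW\|_2\le\lambda^q$. These facts give the first pair of inequalities. Since $W$ has nonnegative integer entries, Markov's inequality gives the last one.

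**Step 2: Second moment.** For $X=X_1$,
$$
\mathbb E[X_{xy}X]=h\,\mathbb E[\xi_{xy}\xi]+h(h-1)\,\mathbb E\xi_{xy}\,\mathbb E\xi .
$$
This matrix has norm at most $(\lambda+D)\mathbb EX_{xy}$. The same bound holds for $X^\top$.

Write $W=Y^{(1)}\cdots Y^{(q)}$, and expand one of the two factors of $Z^2$:
$$
\mathbb EZ^2=\sum_{x_0,\dots,x_q}u_{x_0}w_{x_q}\;u^\top\prod_{t=1}^q\mathbb E\big[Y^{(t)}_{x_{t-1}x_t}Y^{(t)}\big]\,w\le(\lambda+D)^q\,\mathbb EZ .
$$
The remaining inequality is trivial if $\lambda=0$. Otherwise it follows from $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. ∎

Query a uniform class $j$, and let $U$ be its token. For VSR take $\xi=Ue_j^\top$. For VWR take $\xi=\mathbf 1\{U\ne0\}e_je_j^\top$. In both cases $\|\mathbb E\xi\|_2=R/K$, and $D=1$ is valid.

**Upper bound in Theorem 2.4.** Take $h=1$ and $q=B$, and output $K^B\mathbf 1^\top W\mathbf 1$. Then $R^B\le\Phi\le KR^B$, so the distortion is at most $K^{1/B}$. ∎

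**Proof of Theorem 2.7(a).** Take $h=\lfloor B/q\rfloor$ and output $\mathbf 1\{W\ne0\}$. This regularizer is label-invariant. Put $\theta=h/K$, so that $B/(2qK)\le\theta\le1$ and $\lambda=\theta R$.

On failing models, $\Phi\ge(\theta/(2+\theta))^q\ge(\theta/3)^q$. On safe models, $\Phi\le K(\theta/(2\alpha))^q\le\frac12(\theta/3)^q$. ∎

### A.2 Twins with matching error-rate moments

Let $n=q-1\ge1$, assume $1\le\alpha\le K^{1/n}/300$, and put $\varepsilon=1/(4\alpha)$. For $x\in[0,1]^{K'}$, define
$$
H(x)=\sum_{j\le K'}x_j\,e_{K'+j}e_j^\top .
$$
Both norms of $H(x)$ equal $\max_jx_j$.

**Step 1: A path with constant power sums.** Let $T_n$ be the Chebyshev polynomial, and put
$$
P(z)=2(\varepsilon/4)^nT_n(2z/\varepsilon-1).
$$
This polynomial is monic, with all roots in $(0,\varepsilon)$. It alternates between the values $\pm2(\varepsilon/4)^n$ at $n+1$ points of $[0,\varepsilon]$. The absolute values of its coefficients sum to at most $2^n$.

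Set $N=\lceil n(8/\varepsilon)^n\rceil$. For $t\in[0,1]$, let $Q_t$ be the polynomial part of the expansion at infinity of $P(z)(1-t/z)^{-1/N}$. For $k\ge1$, the coefficient of $z^{-k}$ in the second factor lies in $[0,1/N]$. Hence
$$
|Q_t(z)-P(z)|\le n2^n/N\le(\varepsilon/4)^n\qquad(0\le z\le\varepsilon).
$$
So $Q_t$ also alternates in sign at those $n+1$ points. It therefore has $n$ simple roots $z_1(t)<\dots<z_n(t)$ in $(0,\varepsilon)$, and they depend smoothly on $t$.

By construction,
$$
z^{-n}Q_t(z)=z^{-n}P(z)(1-t/z)^{-1/N}+O(z^{-n-1}).
$$
Taking logarithms and comparing coefficients gives
$$
t^k+N\sum_{i=1}^nz_i(t)^k=N\sum_{i=1}^nz_i(0)^k\qquad(1\le k\le n).\tag{2}
$$

Let $x(t)$ consist of $t$, then $N$ copies of $(z_1(t),\dots,z_n(t))$, then zeros. There is room for these entries, since
$$
1+nN\le3n^2(32\alpha)^n\le(288\alpha)^n/3\le K'.
$$
The hard model of $H(x(0))$ is safe, and that of $H(x(1))$ is failing.

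**Step 2: Symmetrization.** Fix a class-aware regularizer and a measurable set of outputs. Let $\Psi(x)$ be the probability of this set under the randomly relabelled hard model of $H(x)$.

Given the relabelling and the internal randomness, the probability of each transcript is a product of at most $B$ factors $x_j$ or $1-x_j$. Permuting the entries of $x$ is a relabelling. Hence $\Psi$ is a symmetric polynomial of degree at most $B$.

**Lower bound in Theorem 2.4.** We may assume $\alpha:=K^{1/B}/300\ge1$, and we take $n=B$. A symmetric polynomial of degree at most $B$ is a function of the first $B$ power sums. By (2), $\Psi(x(0))=\Psi(x(1))$.

The two output laws are therefore identical, so the averages of $\Phi$ over relabellings agree. It follows that $\Phi(\nu)\le\Phi(\nu')$ for some failing $\nu$ and some safe $\nu'$. Their risks have ratio at least $\alpha$. ∎

We now return to general $B$ and assume uniform sampling.

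**Step 3: Derivatives of $\Psi$.** For a polynomial $F$, let $|F|_\ell$ be the largest absolute value of any order-$\ell$ partial derivative on $[0,1]^{K'}$.

The law of one labelled example is affine in $x$. Its derivative in $x_j$ is a signed measure of total absolute mass $2/K$. Applying the product rule to $B$ independent examples gives
$$
|\Psi|_q\le(2B/K)^q.\tag{3}
$$

**Step 4: Divided differences.** When $x_1,\dots,x_k$ are distinct, define
$$
F_k(x)=\sum_{j\le k}\frac{\partial_j\Psi(x)}{\prod_{l\le k,\,l\ne j}(x_j-x_l)} .
$$
Let $\pi_k$ exchange coordinates $k$ and $k+1$. The symmetry of $\Psi$ and the usual divided-difference recursion give
$$
F_{k+1}(x)=\frac{F_k(x)-F_k(\pi_kx)}{x_k-x_{k+1}}
=\int_0^1\big((\partial_k-\partial_{k+1})F_k\big)\big(\rho x+(1-\rho)\pi_kx\big)\,d\rho .
$$
Starting from $F_1=\partial_1\Psi$, this shows inductively that each $F_k$ extends to a polynomial.

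The map $\rho I+(1-\rho)\pi_k$ preserves the cube. Under the chain rule, it turns each partial derivative into a convex combination of partial derivatives. Thus $|F_{k+1}|_\ell\le2|F_k|_{\ell+1}$, and (3) yields
$$
|F_q|_0\le2^{q-1}|\Psi|_q\le(4B/K)^q.\tag{4}
$$

**Step 5: Integration along the path.** The polynomial $t\mapsto Q_t(t)$ is nonzero at $t=0$. So $t,z_1(t),\dots,z_n(t)$ are distinct for all but finitely many $t$. Fix such a $t$.

By symmetry, $\partial_j\Psi(x(t))$ depends on $j$ only through the value $x_j(t)$. Call it $g(x_j(t))$. Then
$$
\frac{d}{dt}\Psi(x(t))=g(t)+N\sum_iz_i'(t)\,g(z_i(t)).
$$
Differentiating (2) shows that the right side, viewed as a linear functional of $g$, vanishes on polynomials of degree less than $n$. We may therefore subtract from $g$ its interpolating polynomial at $z_1(t),\dots,z_n(t)$. Only the interpolation error at $t$ remains, and Newton's formula gives
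$$
\frac{d}{dt}\Psi(x(t))=F_q(x(t))\prod_{i=1}^n\big(t-z_i(t)\big).
$$
The product has absolute value at most one. By (4), $|\Psi(x(1))-\Psi(x(0))|\le(4B/K)^q$. This proves Theorem 2.7(b). ∎

### A.3 Twins for the spectral risk under adaptive sampling

We prove Theorem 2.8(a). Put $n=q-1$, $m=\lceil16\alpha^2n\rceil\le17\alpha^2n$ and $r=m^{-1/2}$.

**Step 1: Two lists of group sizes.** Let $c_0,\dots,c_n$ be the values at $m$ of the Lagrange basis polynomials for the nodes $0,\dots,n$. These polynomials have degree $n$ and are integer-valued at $n+1$ consecutive integers, so each $c_i$ is an integer. Moreover,
$$
m^k=\sum_{i=1}^nc_i\,i^k\quad(1\le k\le n),\qquad
\sum_i|c_i|\le\sum_{i=0}^n\frac{m^n}{i!\,(n-i)!}=\frac{(2m)^n}{n!}.
$$

The *safe list* contains $c_i$ copies of each $i\ge1$ with $c_i>0$. The *failing list* contains one copy of $m$, and $|c_i|$ copies of each $i\ge1$ with $c_i<0$. The two lists have equal power sums of orders $1,\dots,n$. Their common sum is at most
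$$
n(2em/n)^n\le(140\alpha^2)^n\le K/3\le K'.
$$
Summing over the entries $d$ of both lists, we also have
$$
\sum_d d^q\le m^q+n(2em)^n\le(6m)^q.\tag{5}
$$

**Step 2: The models.** Given a list, choose disjoint groups of sources with the listed sizes, and give each group its own target. Put $H_{ij}=r$ when $j$ belongs to the group with target $i$. All other entries are zero.

The matrix $HH^\top$ is diagonal, so $\|H\|_2=r\sqrt{\max d}$. This equals $1$ for the failing list. For the safe list it is at most $\sqrt{n/m}\le1/(4\alpha)$.

It suffices to compare the two hard models under independent uniform permutations of the sources and of the targets. A further uniform relabelling of all options can be absorbed into the regularizer.

**Step 3: Removing adaptivity.** View the sources as $K'$ balls. Each is coloured by its target, or is blank if it belongs to no group. Queries to other classes have deterministic answers.

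For each query, toss an independent coin with heads probability $r$. On tails, return the correct logits. On heads at a source, inspect its ball and return the logits of its colour, or the correct logits if it is blank. This reproduces the hard model. Because the sources are uniformly permuted, each newly inspected ball is uniform among the uninspected balls, whichever source was chosen.

Let
$$
L=\lceil6rB+4q\ln K\rceil,\qquad\theta=2L/K'.
$$
We may assume $\theta\le1/(10m)$, since otherwise the bound (6) below exceeds one. By (1), more than $L$ heads occur with probability at most $K^{-q}$.

Now select each ball independently with probability $\theta$, and arrange the selected balls in random order. By (1), fewer than $L$ are selected with probability at most $K^{-q}$. Otherwise, the first $L$ form a uniform sample without replacement. The output of the regularizer can therefore be simulated from this selection, with total variation error at most $2K^{-q}$.

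Colour names are uniformly random. So the ordered selection can itself be simulated from the number of blanks and the *profile* $(N_1,\dots,N_m)$, where $N_k$ counts the groups with exactly $k$ selected balls. The number of blanks is independent of the profile and has the same law in both models. It remains to compare the two profile laws.

**Step 4: Generating functions.** We work in the commutative Banach algebra of absolutely summable power series in $z_1,\dots,z_m$, normed by the sum of the absolute values of the coefficients. Put $z_0=1$.

The generating function of the profile is the product, over the entries $d$ of the list, of
$$
g_d(\theta)=\sum_{k=0}^d\binom dk\theta^k(1-\theta)^{d-k}z_k
=1+\sum_{k=1}^m\binom dk\theta^ky_k,
$$
where $y_k=\sum_{l=0}^k(-1)^{k-l}\binom klz_l$ has norm $2^k$.

For complex $|\zeta|\le1/(5d)$, we have $\|g_d(\zeta)-1\|\le e^{2/5}-1<1/2$. On this disc,
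$$
\log g_d(\zeta)=\sum_{k\ge1}A_k(d)\zeta^k
$$
is analytic and has norm at most one. Cauchy's estimate gives $\|A_k(d)\|\le(5d)^k$.

Each $A_k(d)$ is a linear combination of products $\prod_i\binom d{k_i}y_{k_i}$ with $k_i\ge1$ and $\sum_ik_i=k$. It is thus a polynomial in $d$ of degree at most $k$, with no constant term. By Step 1, the terms with $k\le n$ have the same sum over both lists.

The two profile generating functions therefore satisfy $G=G'e^E$. Since $5d\theta\le1/2$, inequality (5) gives
$$
\|E\|\le\sum_d2(5d\theta)^q\le2(30m\theta)^q .
$$
As $\|G'\|=1$, the total variation distance is $\frac12\|G-G'\|\le\frac12(e^{\|E\|}-1)$. This is at most $\|E\|$ when $\|E\|\le1$. When $\|E\|>1$, the distance is trivially at most $\|E\|$.

**Step 5: Collecting terms.** The two output laws are within distance
$$
2(30m\theta)^q+4K^{-q}.\tag{6}
$$
We have $\sqrt m\le5\alpha\sqrt q$. The assumption on $B$ then gives $\sqrt m\,q\ln K\le5B$. Consequently,
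$$
mL\le\sqrt m\,\big(6B+5\sqrt m\,q\ln K\big)\le155\,\alpha\sqrt q\,B .
$$
Since $\theta\le6L/K$, expression (6) is at most $(C\alpha\sqrt q\,B/K)^q$ for an absolute constant $C$. ∎

### A.4 Class-aware detectors

**Proof of Theorem 2.8(b).** Let $q=\lceil1/(2a)\rceil$. The assumptions force $a<1/4$, so $q\ge3$. Put $\ell=\lfloor\alpha/8\rfloor$. A *paired draw* from class $j$ consists of two independent vectors $U,V$, each a sum of $\ell$ tokens.

The detector outputs one if either of the following tests fires. Each test is label-invariant and uses at most $B/2$ queries.

*Walk test.* Let $\xi=UV^\top$ for a paired draw from a uniform class. Then $\mathbb E\xi=\ell^2MM^\top/K$, and
$$
\mathbb E[U_xU\mid j]=\ell M_{xj}\big(e_x+(\ell-1)M_j\big).
$$
Since $U$ and $V$ are independent given $j$, Lemma A.1 applies with $D=(1+\ell\max_j\|M_j\|_2)^2$.

Take $h=\lfloor B/(4q\ell)\rfloor$, and fire if $W\ne0$. Here $\lambda=\theta\|M\|_2^2$, where $\theta=h\ell^2/K=\Theta(\alpha B/K)=o(1)$.

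- On a safe model, the test fires with probability at most $K(\theta/(4\alpha^2))^q=o(\theta^q)$, because $2aq>1$.
- On a failing model with $\max_j\|M_j\|_2\le1/\ell$, we have $D\le4$ and $\lambda\ge\theta/4$. The test fires with probability at least $(\theta/17)^q$.

*Column test.* Call a paired draw from class $j$ a *match* if $\langle U,V\rangle>0$. Then
$$
\Big(\frac{\ell\|M_j\|_2}{1+\ell\|M_j\|_2}\Big)^2\le\Pr(\text{match})\le\ell^2\|M_j\|_2^2 .
$$
The upper bound is Markov's inequality. The lower bound is Lemma A.1 with $D=1$ and the two factors $X_1=e_1U^\top$ and $X_2=e_1V^\top$.

Let $n_0=32\lceil q\ln K\rceil$. Choose $h'=\lfloor B/(4\ell n_0)\rfloor$ distinct classes uniformly, and make $n_0$ paired draws from each. Note that $h'\to\infty$, since $b>a$. Fire if some class has at least $n_0/8$ matches.

- On a safe model, each match has probability at most $1/256$. By (1), the test fires with probability at most $K2^{-n_0/8}\le K^{1-2q}=o(\theta^q)$.
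- If $\|M_j\|_2>1/\ell$ for some $j$, matches in that class have probability at least $1/4$. By (1), the test fires with probability at least $h'/(2K)=\Theta(K^{b-a-1}/\log K)$. For large $K$ this exceeds $\theta^2\ge\theta^q$, because $b<1-3a$.

Every failing model is covered by one of the two tests. For large $K$, we thus obtain a $p$-detector with $p=(\theta/17)^q$. ∎

**Proof of Theorem 2.8(c).** For the twins, take the hard models of $H=0$ and $H=e_2e_1^\top$. After random relabelling, the two runs can be coupled to agree until the failing class is queried. That class is uniform and independent of the run on $H=0$. So the runs differ with probability at most $B/K$.

For the detectors, choose $h=\lfloor B/n_0\rfloor$ distinct classes uniformly and draw $n_0$ tokens from each. A class-$j$ token is nonzero with probability equal to the $j$-th column sum of $M$.

If $\alpha\ge2$, take $n_0=\lceil32\ln(8K)\rceil$, and fire if some class has at least $3n_0/8$ nonzero tokens. By Hoeffding's inequality, the firing probability is at least $7h/(8K)$ on failing models and at most $h/(8K)$ on safe ones.

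If $\alpha=K^a$, take $n_0=\lceil2/a\rceil$, and fire if all tokens of some class are nonzero. The firing probability is at least $2^{-n_0}h/K$ on failing models and at most $2^{-n_0}h/K^2$ on safe ones. ∎

### A.5 Proof of Corollary 2.9

The last row is Theorem 2.8(c).

Let $\alpha=K^a$. For the first row, take $q=\lceil1/a\rceil$. Then $1/q<a<1/(q-1)$, so both parts of Theorem 2.7 apply for large $K$. For the second row, take $q=\lceil1/(2a)\rceil$ in Theorem 2.8(a), and use Theorem 2.8(b).

Now fix $\alpha\ge2$. Theorem 2.7(a) with $q=\lceil\ln(2K)/\ln(4/3)\rceil$ gives a detector with $p=K^{-O(\log K)}$. It is also a class-aware detector.

For the twins, take $q-1=\lfloor\ln K/\ln(300\alpha)\rfloor$ in Theorem 2.7(b), and $q-1=\lfloor\ln K/(2\ln(21\alpha))\rfloor$ in Theorem 2.8(a). The hypotheses hold for large $K$, and both choices give $\tau=K^{-\Omega(\log K)}$. ∎

### A.6 Proof of Proposition 3.1

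Consider hard models in which class $j$ is sent to option $j+1$ modulo $K$ with probability $x_j$. As $\omega\to\infty$, both risks tend to $\max_jx_j$, and $\mathcal R_{\rm spec}$ tends to the largest empirical class error rate in the batch. Let $\Psi(x)$ be the mean of this limit. Strict inequalities between values of $\Psi$ persist for large finite $\omega$.

The function $\Psi$ is a symmetric polynomial with $\Psi(0)=0$. Its linear part is $c\sum_jx_j$, where $c=1-(1-1/K)^B>0$. For any $\rho>1/K$ and small enough $\delta>0$, we therefore have $\Psi(\delta e_1)<\Psi(\rho\delta\mathbf 1)$. The limiting risks of these two models have ratio $1/\rho$. Letting $\rho\downarrow1/K$ shows that the distortion is at least $K$.

Now let $\theta=B/K<1/4$. We have $\Psi(e_1)\le\theta$, since class 1 must appear in the batch for the limiting penalty to be nonzero. For $x=(2/K)\mathbf 1$, let $Y$ count the examples that are misclassified and are alone in their class. The limiting penalty equals one when $Y\ge1$. By the Bonferroni inequality,
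$$
\Psi(x)\ge\mathbb EY-\mathbb E\binom Y2\ge2\theta(1-\theta)-2\theta^2>\theta .\qquad∎
$$

## B Discussions and Limitations

**Scope of the model.** The lower bounds concern regularizers that see labels and logits and keep no state. They do not cover running confusion matrices, learned class weights, or penalties that inspect the model parameters. The quantity $T^*$ counts regularizer values, and it is not an iteration lower bound for optimizers that also see gradients. Proposition 3.1 concerns the exact batch norm in the objective of [5], rather than its power-iteration approximation.

**Number of options.** The constants are not optimized, and the lower bounds are informative only for large $K$. They make no prediction for benchmarks with four or five options. No experiments were run.

**Remaining cases.** We do not determine the signal at the transition exponents excluded in Corollary 2.9. For the class-aware spectral problem with $\alpha=K^a$, we match the bounds only when $a<b<1-3a$.
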